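\documentclass[twocolumn,conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{tikz}

\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Rv}{\mathbf{R}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\mv}{\mathbf{m}}
\newcommand{\dv}{\mathbf{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On the Impact of a Single Edge in Networks\\ with a Hub: One Flow and One Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns acyclic multiple-unicast networks of error-free links in which, once a link of capacity $\delta$ is deleted, all paths from source nodes to sink nodes pass through one node. Jalali, Effros, and Ho showed that the deletion costs each source at most $\delta$ in rate, using the coding theorems for multiple access and deterministic broadcast channels. We give a short proof that consists of one application of the max-flow min-cut theorem and one counting argument. For the same networks, it also shows that the losses of all sources together are at most $\delta$, and that routing achieves the reduced rates.
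\end{abstract}

\section{Problem Statement}

Suppose that $k$ independent messages must cross a directed acyclic network of error-free links, each from its source node to its sink node, and that every node may code. The edge removal problem \cite{HEJ} asks whether deleting a link of capacity $\delta$ can force the rate of some message to drop by more than $\delta$.

The main theorem of Jalali, Effros, and Ho \cite[Theorem~1]{JEH} says that it cannot if, apart from the deleted link, the sources reach the sinks only through a single node. We call such a node a hub. Our purpose is to give an elementary proof of this theorem.

The idea is to join each sink back to its source. Every cycle then passes through the hub, so routing $k$ messages becomes a flow problem with a single commodity. The maximum flow is the new code. The old code is used only to show that the minimum cut is large.

\section{Notation}

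Script letters stand for sets and bold letters for vectors. We write $\mathbf{0}$ and $\mathbf{1}$ for the vectors of zeros and of ones. Inequalities between vectors hold in each coordinate, and $\mathbf{x}^+$ is $\mathbf{x}$ with its negative entries replaced by zero. Graphs are finite and may have parallel edges. Paths and cycles are directed and repeat no node. Edge $f$ has capacity $C_f$, and $C(\Fc)=\sum_{f\in\Fc}C_f$. A \emph{packing} of paths or cycles gives them nonnegative weights so that, for each edge $f$, those containing $f$ have total weight at most $C_f$.

\section{System Model}

We follow the model of \cite{JEH}. A $k$-unicast network $\Nc$ is an acyclic graph $(\Vc,\Ec)$ with positive real edge capacities. Each source $s\in\Sc=\{1,\ldots,k\}$ is observed at a source node $v_s$ and demanded at a sink node $v_{k+s}$. Source nodes may coincide, as may sink nodes, but no node is of both kinds.

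In a code of block length $n$ and rate $\Rv=(R_s)_{s\in\Sc}$, the messages are independent and uniform on sets $\Mc_s$ of size $\lfloor 2^{nR_s}\rfloor$. Edge $f$ carries a symbol from a set $\Wc_f$ of size $\lfloor 2^{nC_f}\rfloor$. The \emph{inputs} of a node are the messages it observes and the symbols on its incoming edges. The code consists of
\begin{enumerate}
\item an encoding function for each edge $f$, from the inputs of the tail of $f$ to $\Wc_f$;
\item a decoding function for each source $s$, from the inputs of $v_{k+s}$ to $\Mc_s$.
\end{enumerate}
Rate $\Rv$ is \emph{achievable} if, for every $\epsilon>0$, there are rate-$\Rv$ codes of arbitrarily large block length that decode each message with error probability at most $\epsilon$. The sources and demands stay fixed throughout, so we write simply $\Rc(\Nc)$ for the set of achievable rates.

Finally, $e\in\Ec$ is an edge of capacity $\delta$, and $\Nc'$ is $\Nc$ with $e$ deleted.

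\section{Prior Work}

Ho, Effros, and Jalali \cite{HEJ} introduced the problem and settled it for co-located sources. Later work treats, among other cases, codes whose function on the deleted edge has special structure \cite{WLE} and undirected networks \cite{LE}. Both of these papers list the general directed problem as open.

The proof in \cite{JEH} builds two channels out of a code for $\Nc$: a multiple access channel into the hub and, after the symbol on $e$ is fixed at a suitable value, a deterministic broadcast channel out of it. It estimates their capacity regions with Fano's inequality and applies the coding theorem for each, the second due to Marton \cite{Marton} and Pinsker \cite{Pinsker}. We know of no other published proof. It is also noted in \cite{JEH} that cut-set bounds are tight on each side of the hub \cite{KM}. This suggests a second route, in which one checks cut inequalities for every subset of the sources, once on each side, and then joins two solutions. The proof below needs no channel coding theorem, entropy, or subsets of sources, and it does not treat the two sides separately.

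Its ingredients are known. Merging sinks with their sources, and bounding the number of consistent labelings by a set that meets every cycle, belong to Riis's guessing-number approach \cite{Riis}. Inequality \eqref{eq:cut} below, which we prove directly, is a form of the generalized network sharing (GNS) bound of Kamath, Tse, and Anantharam \cite{KTA}. Lee, Langberg, and Effros \cite{LLE} showed that deleting an edge of capacity $\delta$ moves that outer bound by at most $\delta$ in each dimension. The closest work in method is that of Shanmugam, Asteris, and Dimakis \cite{SAD}. They add edges from sinks to sources, identify GNS cuts with edge sets meeting every cycle, and compare these sets with cycle packings. In general networks their comparison loses a factor of $O(\log^2k)$ and yields codes for correlated sources. Our observation is that a hub removes both obstacles: the packing matches the cut exactly, and each cycle is a route for one message.

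\section{Results}

We first recall two standard facts about flows. The theorem and its proof are in Section~\ref{sec:main}.

\subsection{Routing}\label{sec:routing}

Call $\rv=(r_s)_{s\in\Sc}$ \emph{routable} if some packing of paths gives source $s$ paths from $v_s$ to $v_{k+s}$ of total weight $r_s$, for every $s$. If $\rv$ is routable, then every rate vector between $\mathbf{0}$ and $\rv$ is achievable. Indeed, let each path of weight $x>0$ forward one of $\lfloor 2^{nx}\rfloor$ values. The values that share an edge fit together in its alphabet. The paths of source $s$ can carry $(1-o(1))2^{nr_s}$ different messages, which at any rate up to $r_s$ is all but a vanishing fraction of $\Mc_s$.

\subsection{Cycles Through One Node}

Splitting a node into a start, which keeps the outgoing edges, and an end, which keeps the incoming edges, turns the cycles through it into paths from start to end. The max-flow min-cut theorem therefore takes the following form. Appendix~A includes the usual proof.

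\begin{lemma}[Ford and Fulkerson \cite{FF}]\label{lem:flow}
If all cycles of a graph with nonnegative capacities contain the node $a$, then there are a set $\Fc$ of edges meeting every cycle and a packing of cycles of total weight $C(\Fc)$.
\end{lemma}

\subsection{Main Result}\label{sec:main}

A node $a$ is a \emph{hub} of $\Nc'$ if every path in $\Nc'$ from any source node to any sink node contains $a$. In the network of \cite[Theorem~1]{JEH}, the sources lie in a subnetwork $\Nc_1$, the sinks lie in a subnetwork $\Nc_2$, and $\Nc_1$ reaches $\Nc_2$ only through a node $a$ and the edge $e$ (Fig.~\ref{fig:net}). There $a$ is a hub of $\Nc'$, so the last assertion below contains that theorem.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,every node/.style={inner sep=1.5pt}]
\draw[rounded corners] (0,-0.8) rectangle (2.4,0.8);
\draw[rounded corners] (4.6,-0.8) rectangle (7,0.8);
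\node at (1.6,0) {$\Nc_1$};
\node at (5.3,0) {$\Nc_2$};
\node (s1) at (0.5,0.5) {$v_1$};
\node (sk) at (0.5,-0.5) {$v_k$};
\node (t1) at (6.45,0.5) {$v_{k+1}$};
\node (tk) at (6.45,-0.5) {$v_{2k}$};
\node at (0.5,0.1) {$\vdots$};
\node at (6.45,0.1) {$\vdots$};
\node[draw,circle,minimum size=5mm] (a) at (3.5,-0.25) {$a$};
\draw[->] (2.4,0.1) -- (a);
\draw[->] (2.4,-0.6) -- (a);
\draw[->] (a) -- (4.6,0.1);
\draw[->] (a) -- (4.6,-0.6);
\draw[->] (2.4,0.5) -- node[above] {$e$} (4.6,0.5);
\draw[->,dashed] (t1) -- (6.45,1.2) -- node[above] {$f_1$} (0.5,1.2) -- (s1);
\draw[->,dashed] (tk) -- (6.45,-1.2) -- node[below] {$f_k$} (0.5,-1.2) -- (sk);
\end{tikzpicture}
\caption{The network $\Nc$ of \cite{JEH} (solid) and the return edges (dashed). The graph $G^*$ contains everything shown except $e$.}
\label{fig:net}
\end{figure}

\begin{theorem}\label{thm:main}
Let $\Nc$ be an acyclic $k$-unicast network, and suppose that deleting an edge $e$ of capacity $\delta$ leaves a network $\Nc'$ with a hub. For every $\Rv\in\Rc(\Nc)$, some $\rv\le\Rv$ is routable on $\Nc'$ and satisfies
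\[
\sum_{s\in\Sc}(R_s-r_s)\le\delta.
\]
In particular, $(\Rv-\delta\cdot\mathbf{1})^+\in\Rc(\Nc')$.
\end{theorem}

\begin{proof}
Let $a$ be the hub. Form a graph $G^*$ by adding to $\Nc'$, for each $s$, a \emph{return edge} $f_s$ from $v_{k+s}$ to $v_s$ of capacity $R_s$.

\emph{The flow.} Since $\Nc'$ is acyclic, a cycle of $G^*$ has $j\ge1$ return edges. Deleting them leaves $j$ node-disjoint paths in $\Nc'$, each from a source node to a sink node. All of these contain $a$, so $j=1$. Thus every cycle contains $a$ and consists of one edge $f_s$ and a path in $\Nc'$ from $v_s$ to $v_{k+s}$.

Take the set $\Fc$ and the packing that Lemma~\ref{lem:flow} gives for $G^*$, and let $r_s$ be the total weight of the cycles through $f_s$. Then $\rv$ is routable on $\Nc'$, $\rv\le\Rv$, and $\sum_s r_s=C(\Fc)$. It remains to show that
\begin{equation}\label{eq:cut}
\sum_{s\in\Sc}R_s\le C(\Fc)+\delta.
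\end{equation}

\emph{The cut.} Take a rate-$\Rv$ code on $\Nc$ with error probabilities at most $1/(2k)$. At least half of the message vectors $\mv$ are \emph{good}, meaning that all $k$ messages are decoded correctly. For good $\mv$, label each edge of $\Nc$ with the symbol it carries, and label $f_s$ with $m_s\in\Wc_{f_s}\triangleq\Mc_s$. The label of every edge is then a fixed function of the labels entering its tail: the encoding function for an edge of $\Nc$, and the decoding function for a return edge.

Suppose that two distinct good vectors give the same labels on $\Fc\cup\{e\}$. Their labels differ on some return edge. Whenever they differ on an edge, they also differ on an edge entering its tail. Walking backward until a node repeats, we find a cycle on all of whose edges they differ. This cycle avoids $e$, so it lies in $G^*$. It also avoids $\Fc$, which is impossible.

Hence the labels on $\Fc\cup\{e\}$ determine a good vector, and
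\[
\frac12\prod_{s\in\Sc}|\Mc_s|\le\prod_{f\in\Fc\cup\{e\}}|\Wc_f|.
\]
Taking logarithms, dividing by $n$, and letting $n\to\infty$ gives \eqref{eq:cut}.

The numbers $R_s-r_s$ are thus nonnegative with sum at most $\delta$, so $(\Rv-\delta\cdot\mathbf{1})^+\le\rv$. By Section~\ref{sec:routing}, this rate is achievable on $\Nc'$.
\end{proof}

The constant $\delta$ cannot be lowered, as one unicast over the single edge $e$ shows. The bound on the total loss can fail without a hub. The two-unicast butterfly network with all capacities $\delta$ achieves $(\delta,\delta)$, yet deleting its middle edge separates each source from its own sink, for a total loss of $2\delta$.

The theorem also places the capacity region of $\Nc$ between two polytopes, which sharpens the outer bound of \cite[Corollary~1]{JEH}.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, let $\Rc_{\rm rt}$ be the set of vectors routable on $\Nc'$, and let $\mathcal{D}=\{\dv\ge\mathbf{0}:\sum_s d_s\le\delta\}$. Then
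\[
\Rc_{\rm rt}\subseteq\Rc(\Nc)\subseteq\{\rv+\dv:\rv\in\Rc_{\rm rt},\ \dv\in\mathcal{D}\}.
\]
\end{corollary}

\begin{proof}
A routing on $\Nc'$ is also one on $\Nc$. For the second inclusion, take $\dv=\Rv-\rv$ in Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}

For acyclic multiple-unicast networks in which deleting an edge of capacity $\delta$ leaves a hub, one flow and one cut prove the theorem of \cite{JEH}. They also bound the total loss by $\delta$, using routing alone. The hub is needed only in the flow step. Without it, a cycle may contain several return edges and need not describe a route, so the argument does not settle the general edge removal problem.

\section*{Appendix A\\ Max-flow min-cut}

For completeness, we give the classical augmenting-path proof of Lemma~\ref{lem:flow}. Split $a$ into $a^+$, which keeps its outgoing edges, and $a^-$, which keeps its incoming edges. The new graph is acyclic, and its paths from $a^+$ to $a^-$ are the cycles of the old one.

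A flow assigns $y_f\in[0,C_f]$ to each edge so that inflow equals outflow at every node other than $a^\pm$. Its value is the outflow of $a^+$. By compactness there is a flow of maximum value. Let $\Uc$ be the set of nodes reachable from $a^+$ by moving forward along edges with $y_f<C_f$ and backward along edges with $y_f>0$. Then $a^-\notin\Uc$. Otherwise we could raise the value by slightly increasing the flow on the forward edges of such a route and decreasing it equally on the backward edges.

The set $\Fc$ of edges leaving $\Uc$ therefore meets every path from $a^+$ to $a^-$. Edges of $\Fc$ have $y_f=C_f$, and edges entering $\Uc$ have $y_f=0$. Summing net outflow over $\Uc$ shows that the value of the flow is $C(\Fc)$.

By conservation and acyclicity, any edge with positive flow lies on a path from $a^+$ to $a^-$ whose edges all have positive flow. Give this path the least of those flows as its weight, subtract that amount along it, and repeat. Each step empties an edge, so the process ends, and it yields a packing of total weight $C(\Fc)$.\hfill$\square$

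\end{document}
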